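# Noisy Linear Decision Trees Run at Shannon Capacity When Depth Is Large Compared with Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *linear decision trees* in the *Noisy Comparison* Model. The input is an unknown point $x\in\mathbb R^d$, and a comparison asks whether $x$ lies in a halfspace of the algorithm's choice. Each answer is correct independently with a fixed, known probability $p\in(1/2,1)$. Only comparisons are counted. For binary search, noise is known to multiply the cost by about $1/I$, where $I$ is the Shannon capacity of one answer.

We show that the same factor governs every problem whose cost is large compared with its dimension. A noiseless algorithm of expected cost $C$ can be simulated under noise, with error tolerance $Q$, at expected cost $C/I+\tilde O(d^2\sqrt C+d^4)+O(d\log\frac1Q)$. Conversely, a noisy algorithm of expected cost $C$ can be simulated exactly, without noise, at expected cost $IC+\tilde O(d^2\sqrt C+d^4)$. Both statements hold input by input, for arbitrary real coefficients and inputs. An additive term of order $d\log\frac dQ$ is unavoidable in the first.

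The algorithm is also result sensitive: given a prior $w$ on the leaves of a tree, it finds the input's leaf $\lambda$ at a cost whose main term is $\frac1I\log\frac1{w(\lambda)}$. The proof converts every linear decision tree into a short sequence of predecessor queries that reveals little beyond the leaf.

**2012 ACM Subject Classification** Theory of computation → Sorting and searching; Theory of computation → Oracles and decision trees

**Keywords and phrases** Noisy comparisons, linear decision trees, channel capacity, predecessor queries, point location

## 1 Introduction

A *halfspace* is a set $\{x\in\mathbb R^d: f(x)\ge0\}$ or $\{x\in\mathbb R^d:f(x)>0\}$, where $f$ is an affine function, possibly constant. A *comparison* asks whether the unknown input $x$ lies in a given halfspace. A *linear decision tree* is a binary tree, finite or infinite, with a comparison at each internal node. The input follows its answers down from the root. A randomized algorithm is a distribution over such trees, with outputs at the leaves.

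We work in the Noisy Comparison Model of Feige et al. [13]. Every answer, including an answer to a repeated question, is correct independently with probability $p\in(1/2,1)$. The algorithm knows $p$, and may fail with probability at most $Q\in(0,1/2]$. Its *cost* is the number of comparisons, and all other computation is free. Logarithms are to base 2, and
$$I=1+p\log p+(1-p)\log(1-p)$$
is the *capacity* of one answer. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $p$. In particular, they do not depend on $d$.

### 1.1 Applications

A predecessor query in a known sorted list is the case $d=1$, and a range count query is a case with $d=2$. Larger $d$ covers searches in $k$-d trees, binary space partitions and hyperplane arrangements. It also covers preference elicitation: if a person scores options by $d$ hidden weights, then asking which of two hypothetical options is better is a comparison. In such settings a question can be far more expensive than the computation that chooses it.

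### 1.2 Previous Techniques

A tree of depth $T$ can be protected by taking a majority vote at every node, at cost $O(T\log\frac TQ)$. For binary search, Feige et al. [13] remove the extra logarithm with a random walk that checks its position and backtracks. Epa, Gan and Wirth [10] make the walk *result sensitive*: a predecessor of index $k$ is found with $O(\log\frac kQ)$ comparisons in expectation. They also carry their method over to a *binary-search-like* problem, shortlisting, by designing a suitable comparison oracle. Eppstein, Goodrich and Sridhar [11] develop such walks for several geometric search structures.

These walks need to check, with a constant number of comparisons, that they are on the correct path. The check must be designed for each problem, and a general tree does not supply one. The walks also lose a constant factor against the capacity.

### 1.3 The Open Question

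For binary search, the price of noise is the factor $1/I$, up to lower-order terms [5, 2, 8]. For sorting by pairwise comparisons it is a strictly larger constant [16], and for reading the parity of $n$ bits it is $\Theta(\log n)$ [13]. Which algorithms, then, are binary-search-like? That is, which can be run under noise at the price $1/I$, with a cost that adapts to the result? And can some problem be solved under noise at a lower price?

### 1.4 Our Contributions

Once the cost exceeds a fixed polynomial in $d$, every linear decision tree is binary-search-like, and no problem has a lower price.

Give the leaves of a tree $\mathcal T$ nonnegative *weights* with sum at most 1. An input is *served* if it reaches a leaf of positive weight. If that leaf has weight $2^{-\ell}$ and depth $T$, define the *slack* of the input to be
$$\sigma=d^2\left(\sqrt\ell+\log(T+2)+d^2\right).$$

▶ **Theorem 1.** *For every weighted linear decision tree $\mathcal T$ on $\mathbb R^d$, there exist:*

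**(a)** *a deterministic noiseless algorithm that finds the leaf of every served input with at most $\ell+O(\sigma)$ comparisons;*

**(b)** *a noisy algorithm that, on every served input, finds its leaf with probability at least $1-Q$, at expected cost at most*
$$\frac{\ell}{I}+O\left(\sigma\log\sigma+d\log\frac1Q\right).$$

The algorithms are not told $\ell$ or $T$. They may ask about halfspaces that do not occur in $\mathcal T$. As an example, doubling search with weights proportional to $1/(k\log^2 2k)$ gives the bound of [10], with leading term $\frac1I\log k$.

Our second theorem relates the noisy and noiseless models in both directions. Let
$$\Delta(C)=d^2\sqrt{C+d^4}\,\log(C+2d).$$

▶ **Theorem 2.** *Let $\mathcal A$ be a randomized algorithm on $\mathbb R^d$, with expected cost $C(x)$ on input $x$. The following hold on all inputs with $C(x)<\infty$.*

**(a)** *If $\mathcal A$ is noiseless, there is a noisy algorithm whose output distribution is within total variation distance $Q$ of that of $\mathcal A$, and whose expected cost is at most $C(x)/I+O(\Delta(C(x))+d\log\frac1Q)$.*

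**(b)** *If $\mathcal A$ is noisy, there is a noiseless algorithm with the same output distribution as $\mathcal A$, whose expected cost is at most $I\cdot C(x)+O(\Delta(C(x)))$.*

Let $F$ be a function on a subset of $\mathbb R^d$. Write $R_Q(F)$ for the infimum of the worst-case expected cost over noiseless algorithms that compute $F$ with error at most $Q$. Write $\tilde R_Q(F)$ for the same quantity under noise.

▶ **Corollary 3.** *Let $Q\le1/3$ and $R=R_Q(F)<\infty$. Then*
$$\left|\tilde R_Q(F)-\frac RI\right|=O\left(\Delta(R)+d\log\frac1Q\right).$$
*In particular, $\tilde R_Q(F)=(1\pm o(1))R/I$ whenever $R=\omega(d^4\log^2 2d+d\log\frac1Q)$.*

Some condition relating cost to dimension is necessary, and the coefficient $d$ of $\log\frac1Q$ has the right order.

▶ **Proposition 4.** *Finding the signs of $d$ nonzero reals takes at most $d$ noiseless comparisons. For $Q\le1/3$, its noisy complexity is at least $d\log\frac{d}{12Q}\big/\big(2\log\frac p{1-p}\big)$, even with arbitrary halfspaces.*

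#### Consequences for Applications

▶ **Problem 1** (Point Location). *Given $n$ hyperplanes in $\mathbb R^d$ and an unknown point on none of them, find the cell of their arrangement that contains the point.*

▶ **Corollary 5.** *Fix $d$, and allow constants to depend on it. Point location can be solved with $d\log n+O(\sqrt{\log n})$ noiseless comparisons, or with*
$$\frac{d\log n}{I}+O\left(\sqrt{\log n}\,\log\log n+\log\frac1Q\right)$$
*noisy comparisons in expectation. For hyperplanes in general position and $Q=o(1)$, both leading terms are optimal.*

The results also hold for a narrower and a wider class of comparisons.

▶ **Corollary 6.** *Theorems 1 and 2 and Corollary 3 remain true if all algorithms, given and constructed:*

**(a)** *may only compare two of the $d$ unknowns, or one unknown with a value from a known list (by $\ge$ or $>$); or*

**(b)** *may test any polynomial inequality of degree at most $g$, with $d$ replaced in the bounds by $\binom{d+g}{g}-1$.*

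## 2 Related Work

Burnashev and Zigangirov [5] gave the randomized median rule that we use for a single predecessor query. Sharp bounds for noisy binary search were later studied by Ben-Or and Hassidim [2], by Dereniowski, Łukasiewicz and Uznański [8], and by Gu and Xu [16]. The paper [8] also reaches capacity for search in graphs, with an oracle that points towards the target. The closest work on noisy geometric search is [11], which treats planar point location, convex hulls and Delaunay triangulations. It bounds running time up to constant factors, whereas we count only comparisons. For interactive communication, the analogue of Theorem 2(a) fails in the model of Kol and Raz [18].

Without noise, Dobkin and Lipton [9] solve point location by projecting away one coordinate at a time. Each projection squares the number of hyperplanes, and the cost is $O(2^d\log n)$. Meiser [19] and Ezra and Sharir [12] obtain a polynomial dependence on $d$, and Hopkins, Kane, Lovett and Mahajan [17] reach expected cost $O(d\log^2d\log n)+d^{1+o(1)}$. In the plane, Seidel and Adamy [20] search a subdivision of size $n$ with $\log n+O(\sqrt{\log n})$ comparisons. Arya et al. [1] prove an entropy version for cells of bounded complexity. Theorem 1(a) can be read as a counterpart of these planar results for trees in any dimension. Bose et al. [4] give distribution-sensitive structures in fixed dimension, optimal up to constant factors.

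Our construction applies the projection step of [9] to small pieces of a tree, with a trade-off in piece size like that of [20]. We bound the extra information by counting cells of an arrangement, in the spirit of Fredman [14] and of Chan and Zheng [6]. The sampling step in Section 5.1 comes from the reverse Shannon theorem of Bennett et al. [3]. To our knowledge, neither direction of Theorem 2 was known for general linear decision trees.

## 3 From Comparisons to Predecessor Queries

There is no noise in this section. We use the standard bound $\sum_{i\le d}2^i\binom Mi$ on the number of faces, of all dimensions, in an arrangement of $M$ hyperplanes. It has the following consequence.

▶ **Fact 1.** *The points of $\mathbb R^d$ have at most $(2M+1)^d$ distinct membership patterns in any $M$ halfspaces.*

A *predecessor node* holds a list of halfspaces $H_1,\dots,H_m$, with $m\ge0$, and has children $0,\dots,m$. An input lying in exactly $k$ of them goes to child $k$. We require that, *for every input that reaches the node*, these $k$ halfspaces are $H_1,\dots,H_k$. Set $H_0=\mathbb R^d$ and $H_{m+1}=\emptyset$. For such an input, asking about $H_i$ is asking whether $k\ge i$. Its outcome is $k$ exactly when $x\in H_k\setminus H_{k+1}$.

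Fix the weighted tree $\mathcal T$. A *mixed tree of order $j$* has two kinds of internal nodes: predecessor nodes, and *test nodes*, which make one comparison involving only $x_1,\dots,x_j$. Its leaves have nonnegative weights with sum at most 1. Every leaf $\mu$ of positive weight has a *label*, which is a leaf of $\mathcal T$, and a *certificate*, which is a set of at most $2(d-j)$ halfspaces. They satisfy two conditions.

- **(C1)** Every input that reaches $\mu$ lies in all the halfspaces of the certificate.
- **(C2)** If an input lies in all these halfspaces, and agrees with the path to $\mu$ at every test node, then in $\mathcal T$ it reaches the label of $\mu$.

With empty certificates, and each leaf as its own label, $\mathcal T$ is a mixed tree of order $d$. We reduce the order to 0. In any of these trees, $W(v)$ denotes the total weight of the leaves in the subtree of $v$.

### 3.1 Eliminating One Coordinate

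Suppose we know the order in which some hyperplanes cross the line through $x$ in direction $x_j$. Then one predecessor query locates $x$ among all of them, and finding that order does not involve $x_j$. We apply this observation to one block of the tree at a time.

The sorting reveals information that the original tree did not need. The main point is that this information is paid for once per leaf, rather than once per block. After the leaf is fixed, all the sorting along its path is determined by the position of a single point in a single arrangement.

▶ **Lemma 7.** *For every mixed tree $\mathcal S$ of order $j\ge1$, there is a mixed tree $\mathcal S'$ of order $j-1$ with the following property. Suppose that $x$ reaches a leaf of $\mathcal S$ of weight $2^{-\ell}>0$ and depth $2^t-1$. Put*
$$a=\ell+t,\qquad h=1+d\sqrt a,\qquad n=2^{\,t+4\sqrt a/d+2}.$$
*Then $x$ reaches a leaf of $\mathcal S'$ of weight $2^{-\ell'}$ and depth $2^{t'}-1$, where*
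$$\ell'\le\ell+d\log(2hn^2+1),\qquad t'\le\log\big(hn(\log n+4)\big).$$
*The number of predecessor nodes on its path grows by at most $h$.*

**Proof.** *Blocks.* For a node $v$ of $\mathcal S$ with $W(v)>0$, let
$$\varphi(v)=\log\frac1{W(v)}+\log(1+\operatorname{depth}v).$$
Both terms are nonnegative, and neither decreases along a downward path. The *class* of $v$ is $\lfloor d\sqrt{\varphi(v)}\rfloor$. A *block* is a maximal connected set of nodes of one class.

Let $B$ be a block of class $i$ with top node $u$. On $B$, the function $\varphi$ varies by at most $\kappa=(2i+1)/d^2$. Hence every $v\in B$ satisfies
$$W(v)\ge2^{-\kappa}W(u),\qquad 1+\operatorname{depth}v\le2^\kappa(1+\operatorname{depth}u).$$
Nodes of equal depth have disjoint subtrees, so $B$ has at most $2^\kappa$ nodes at each depth. Therefore $B$ and the ancestors of $u$ together comprise at most
$$4^\kappa(1+\operatorname{depth}u)\tag{1}$$
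nodes. Let $\mathcal H_B$ be the set of halfspaces at the test nodes among them.

*Keys.* Write $x'=(x_1,\dots,x_{j-1})$. After complementing if necessary, a member of $\mathcal H_B$ that involves $x_j$ has the form $\{x_j\ge g(x')\}$ or $\{x_j>g(x')\}$, with $g$ affine. Order these members by increasing $g(x')$. Break ties by putting closed halfspaces first, and then by a fixed numbering.

Comparing two members in this order is one test, of the form $g(x')\le\bar g(x')$ or $g(x')<\bar g(x')$. The members that contain $x$ form a prefix of the order.

*The new tree.* The tree $\mathcal S'$ simulates $\mathcal S$ from its root. On arriving at the top node of a block $B$, it proceeds as follows.

1. Test each member of $\mathcal H_B$ that does not involve $x_j$.
2. Sort the other members by merge sort.
3. Apply one predecessor node to the sorted list. Membership in every halfspace of $\mathcal H_B$ is now known.
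4. Walk down through $B$. Pass its test nodes without a comparison, and copy each predecessor node encountered.

If the walk enters another block, these steps are repeated. If it reaches a leaf within $B$, or a node with $W=0$, then $\mathcal S'$ has a leaf.

All tests in $\mathcal S'$ involve only $x'$. The nodes of Step 3 have the prefix property by the choice of order. The copied nodes have it because an input reaching a copy also reaches the original in $\mathcal S$.

*Weights and depths.* Let $\mu$ be a leaf of $\mathcal S$ of positive weight, with parameters $\ell,t,a$ as in the statement. Its *copies* are the leaves of $\mathcal S'$ reached by inputs that reach $\mu$. Different leaves have disjoint sets of copies. Share the weight of $\mu$ equally among its copies, if it has any. All other leaves of $\mathcal S'$ get weight zero.

The blocks on the path to $\mu$ have distinct classes, each at most $d\sqrt a$, so there are at most $h$ of them. Each has $\kappa\le2\sqrt a/d+1$, and so $|\mathcal H_B|\le n$ by (1).

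The leaf $\mu$ determines these blocks and the outcomes at all copied predecessor nodes. The rest of the path in $\mathcal S'$ is determined by membership in the halfspaces of these sets $\mathcal H_B$, and by the pairwise key comparisons within each set. This is a fixed collection of at most $hn^2$ halfspaces. By Fact 1, $\mu$ has at most $(2hn^2+1)^d$ copies, which proves the bound on $\ell'$.

Steps 1–3 use at most $n(\log n+3)$ nodes per block, of which one is a predecessor node. Step 4 copies at most $2^t-1\le n-1$ nodes along the whole path. This proves the other two bounds.

*Certificates.* A copy of $\mu$ inherits the label and certificate of $\mu$. Let $B$ be the block containing $\mu$, and let $k$ be the outcome of Step 3 for $B$ on the path to this copy. Add $H_k$ and the complement of $H_{k+1}$ to the certificate. Condition (C1) is immediate.

For (C2), let $y$ satisfy the new certificate and agree with the new path at all test nodes. Let $x$ be an input that reaches the copy. In Steps 1 and 2 for $B$, the points $x$ and $y$ have the same outcomes, and hence the same sorted list. Both lie in $H_k\setminus H_{k+1}$, so they agree on all of $\mathcal H_B$. This set includes every test on the path to $\mu$ in $\mathcal S$. Condition (C2) for $\mu$ therefore applies to $y$. ◀

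### 3.2 Eliminating Every Coordinate

We now apply Lemma 7 repeatedly, choosing the blocks afresh each time. Existing predecessor nodes are only copied, so their number on a path grows additively.

▶ **Theorem 8.** *There is a mixed tree $\mathcal P$ of order 0, without test nodes, in which every input served by $\mathcal T$ reaches a leaf of depth $O(\sigma)$ and weight at least $2^{-\ell-O(\sigma)}$.*

**Proof.** Apply Lemma 7 to $\mathcal T$ a total of $d$ times. The remaining tests involve no coordinate, so replace each by the child that all inputs take.

Fix a served input. Let $\ell_k,t_k$ be its parameters after $k$ applications, so that $\ell_0=\ell$ and $t_0=\log(T+1)$. Put
$$A=\max\Big\{d^4,\ \max_{0\le k\le d}(\ell_k+t_k)\Big\}.$$
This is finite. Since $\sqrt A/d\ge A^{1/4}$, we have $\log 2A=O(\sqrt A/d)$. In every application, $h\le2A$ and $\log n\le7A$. Lemma 7 thus gives
$$t_{k+1}\le t_k+O(\sqrt A/d),\qquad \ell_{k+1}\le\ell_k+2d\,t_k+O(\sqrt A).$$
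Summing, for all $k\le d$,
$$t_k\le t_0+O(\sqrt A),\qquad \ell_k\le\ell+O(d^2t_0+d^2\sqrt A).\tag{2}$$
As $d^4\le d^2\sqrt A$, it follows that $A\le\ell+O(d^2t_0+d^2\sqrt A)$. Hence $\sqrt A=O(\sqrt\ell+d\sqrt{t_0}+d^2)$. Using $2d\sqrt{t_0}\le t_0+d^2$, we get $d^2\sqrt A=O(\sigma)$.

The weight bound now follows from (2). The number of predecessor nodes on the path is at most $d(1+d\sqrt A)=O(\sigma)$. ◀

In $\mathcal P$, condition (C2) says that the at most $2d$ halfspaces of a certificate prove its label on their own.

**Proof of Theorem 1(a).** Gilbert and Moore [15] show that, for any positive distribution $\pi$ on ordered outcomes, some binary search finds outcome $k$ with at most $\log(1/\pi_k)+2$ comparisons. At a node $v$ of $\mathcal P$, use this search on the children $v'$ with $W(v')>0$, giving them probabilities $W(v')/W(v)$. The logarithms telescope along the path. By Theorem 8, the total cost is at most $\ell+O(\sigma)$. Return the label of the leaf reached. ◀

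## 4 Result-Sensitive Algorithms at Capacity

We now descend $\mathcal P$ under noise. Write $q=1-p$. Define the *gain* of a comparison to be $\log 2p$ if its answer is correct, and $\log 2q$ otherwise. Whatever the algorithm asks, the gains are independent and identically distributed. They have mean $I$ and are at most 1. We will bound the total gain, and deduce a bound on the number of comparisons.

### 4.1 A Single Predecessor Query

At a node $v$ with $W(v)>0$, give each child $v_k$ the initial *score* $s_k=W(v_k)/W(v)$. A *search* at $v$ repeats the following step, due to Burnashev and Zigangirov [5].

**Algorithm 4.1** A Search Step.

1. Let $Z=\sum_ks_k$. Find the index $c$ for which $\alpha=\sum_{k<c}s_k/Z$ and $\beta=\sum_{k\le c}s_k/Z$ satisfy $\alpha<1/2\le\beta$.
2. With probability $\theta=(\beta-1/2)/(\beta-\alpha)$, ask about $H_c$. Otherwise ask about $H_{c+1}$.
3. Multiply the scores of the outcomes that agree with the answer by $2p$, and all other scores by $2q$.

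Fix a served input $x$. Call a search *valid* if $v$ is on the true path of $x$ in $\mathcal P$. We include the short analysis of a valid search for completeness.

▶ **Lemma 9.** *In a valid search, the logarithm of the true outcome's score is its initial value plus the sum of the gains. For every $\delta>0$, the probability that some other score ever reaches $1/\delta$ is at most $\delta$.*

**Proof.** The first statement is immediate. Let $k^*$ be the true outcome, and let $\gamma=(p-q)^2$. Given the question, a score on the same side of it as $k^*$ is multiplied in expectation by $2p^2+2q^2=1+\gamma$. A score on the other side is multiplied in expectation by $4pq=1-\gamma$.

Suppose $k^*\ne c$. Since $\theta\alpha+(1-\theta)\beta=1/2$, the expected score on the side of $k^*$ is $Z/2$. So $Z$ is unchanged in expectation, while $s_{k^*}$ increases in expectation.

Suppose $k^*=c$. Then the expected change in $Z-s_{k^*}$ is
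$$\gamma Z(2\theta-1)(1-\alpha-\beta)=-\gamma Z\,\frac{(1-\alpha-\beta)^2}{\beta-\alpha}\le0.$$

Thus $Z-s_{k^*}$ is a nonnegative supermartingale that starts at no more than 1. The maximal inequality for such supermartingales gives the second statement. ◀

Our searches stop once some score reaches a threshold. If the threshold so far has been at most $1/\delta$, where $\delta<1$, then no score exceeds $2/\delta$. Hence, at every moment of a valid search at $v$, with true child $v'$,
$$\text{total gain of the search}\ \le\ \log\frac{W(v)}{W(v')}+\log\frac2\delta.\tag{3}$$

### 4.2 A Fixed-Budget Algorithm

When a bound on the depth is known, one pass through $\mathcal P$ suffices.

▶ **Proposition 10.** *Let $\mathcal T$ have depth at most $T$, and let $\sigma$ be the slack for $\ell=T$. The leaf of every input can be found, with error at most $Q$, using at most $T/I+O(\sigma\log\frac\sigma Q)$ noisy comparisons on every execution.*

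**Proof.** Give every leaf weight $2^{-T}$, and let $S=O(\sigma)$ be a positive bound on the length of the true paths in $\mathcal P$. Descend $\mathcal P$, ending each search at an outcome whose score reaches $2S/Q$. By Lemma 9, some search errs with probability at most $Q/2$.

If none errs, then (3) and Theorem 8 bound the total gain at all times by some $U=T+O(\sigma\log\frac\sigma Q)$. By Hoeffding's inequality, there is a budget
$$\nu=U/I+O\left(\sqrt{U\log(2/Q)}+\log(2/Q)\right)$$
such that the first $\nu$ gains sum to more than $U$ with probability at least $1-Q/2$. We may therefore give up after $\nu$ comparisons. Since $\sigma\ge\sqrt T$, this budget has the stated size. ◀

### 4.3 The Result-Sensitive Algorithm

Without a known budget, an early mistake could lead into an arbitrarily expensive part of the tree. We therefore audit the path from time to time. The certificate is checked separately at the end, so that only $2d$ votes depend on $Q$.

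A *vote with error $\delta$* repeats a comparison $O(\log\frac1\delta)$ times and takes the majority. Let $b_i=2^{2^i}$ and $\delta_i=b_i^{-3}$. The algorithm makes independent *attempts* until one returns an answer.

**Algorithm 4.2** An Attempt.

Start at the root of $\mathcal P$. For epochs $i=1,2,\dots$:

1. **Descend.** Perform $b_i$ search steps, stopping early at a leaf. Whenever a score reaches $1/\delta_i$, move to a child with such a score and begin a new search. An unfinished search keeps its scores for the next epoch.
2. **Certify.** If at a leaf, vote on each halfspace of its certificate, with error $Q\delta_i/(2d)$. If all votes are positive, return its label. Otherwise abandon the attempt.
3. **Audit.** If not at a leaf, then for every completed search, with chosen outcome $k$, check that $x\in H_k\setminus H_{k+1}$ by two votes with error $\delta_{i+1}$. If any check fails, abandon the attempt.

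A score of zero stays zero, so the attempt visits only nodes with $W>0$. Call an attempt *good* if it follows the true path and returns an answer, and *bad* otherwise.

▶ **Lemma 11.** *An attempt ends almost surely, and is good with probability at least $1/2$. Moreover, $\mathbb E[\text{cost}\cdot\mathbf 1_{\text{bad}}]=O(d\log\frac dQ)$.*

**Proof.** Every search takes at least one step, so at most $2b_i$ searches are completed by the end of epoch $i$. Consider three events.

- *The attempt enters epoch $i$ off the true path.* Then the preceding audit accepted the first wrong outcome on the path. This has probability at most $\delta_i$.
- *A valid search ends in epoch $i$ with a wrong outcome.* By Lemma 9, applied to each of the first $2b_i$ searches, this has probability at most $2b_i\delta_i$.
- *Some vote in epoch $i$ is wrong.* This has probability at most $4b_i\delta_{i+1}+Q\delta_i\le2\delta_i$.

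An attempt that ends in epoch $i$ and avoids all three is good. So the probability of a bad attempt ending in epoch $i$ is at most $(2b_i+3)\delta_i\le3/b_i^2$.

By the first bound, an attempt almost surely does not run forever off the true path. To run forever on the true path, it would need an endless valid search. This also has probability zero: the true score grows exponentially by the law of large numbers, while the threshold is polynomial in the number of steps made.

The probability of a bad attempt is therefore at most $\sum_i3/b_i^2<1/2$. An attempt that ends in epoch $i$ costs $O(b_i\log b_i+d\log(db_i/Q))$. Multiplying by $3/b_i^2$ and summing proves the last claim. ◀

**Proof of Theorem 1(b).** By Lemma 11, the expected number of attempts is at most 2. By (C2), an attempt returns a wrong label only if a certificate vote is wrong, which has probability at most $Q/2$. The overall error is thus at most $Q$.

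Let $X$ be the total cost of the bad attempts. The attempts are independent, so Lemma 11 gives $\mathbb E X=O(d\log\frac dQ)$. Their total gain is at most $X$.

There is at most one good attempt. Consider a moment in its $i$th epoch. By (3) and Theorem 8, its searches have so far gained at most $\ell+O(\sigma\log b_i)$. Its votes have used $O(\sigma\log b_i+d\log\frac1Q)$ comparisons, because $\sum_{j\le i}\log b_j\le2\log b_i$ and $d\log 2d=O(\sigma)$. Also, if $i\ge2$, at least $b_{i-1}=\sqrt{b_i}$ comparisons have already been made.

Let $\tau$ be the total cost, and let $\tau_\nu=\min\{\tau,\nu\}$ for an integer $\nu$. We have shown that the first $\tau_\nu$ gains sum to at most
$$\ell+O\left(\sigma\log(2+\tau_\nu)+z\right)+X,\qquad\text{where } z=d\log\tfrac1Q.$$
Put $y=\mathbb E\tau_\nu$. Wald's identity and Jensen's inequality give
$$Iy\le\ell+O\left(\sigma\log(2+y)+z\right).\tag{4}$$
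Since $\ell\le\sigma^2$ and $\log(2+y)=O(\sqrt{2+y})$, this implies $y=O(\sigma^2+z)$. Hence $\log(2+y)=O(\log\sigma+z/\sigma^2)$. Substituting into (4) yields $Iy\le\ell+O(\sigma\log\sigma+z)$. Letting $\nu\to\infty$ completes the proof. ◀

The function $\sqrt u\log u$ is concave for $u\ge1$. At $u=d^4(C+d^4)+1$, it is within constant factors of $\Delta(C)$. So every nonnegative random variable $\tau$ of finite mean satisfies
$$\mathbb E\,\Delta(\tau)=O(\Delta(\mathbb E\tau)).\tag{5}$$

**Proof of Theorem 2(a).** Draw the coins of $\mathcal A$, obtaining a tree. Give each leaf of depth $T$ the weight $2^{-T}$. These weights sum to at most 1 by Kraft's inequality, and an input with $C(x)<\infty$ is almost surely served. Apply Theorem 1(b). Here $\ell=T$ and $\sigma\log\sigma=O(\Delta(T))$. Average over the coins, using (5). ◀

## 5 The Factor $1/I$ Is Necessary

A noisy algorithm of cost $C$ learns at most about $IC$ bits about its input. We now show that about $IC$ noiseless comparisons reproduce its behaviour. We first build a very deep noiseless tree whose leaves have short descriptions. Theorem 1(a) then turns description length into cost, because its slack depends only logarithmically on depth.

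### 5.1 Removing the Noise

**Proof of Theorem 2(b).** Draw the coins of $\mathcal A$. Divide its execution into *rounds*, where round $r$ has $r$ comparisons. If $\mathcal A$ halts during a round, pad that round with dummy comparisons.

Given the earlier answers, round $r$ is a binary tree of depth $r$, with fewer than $2^r$ halfspaces. For a fixed input, each answer string in $\{0,1\}^r$ has a pattern of incorrect answers. This correspondence is a bijection, since the pattern determines the answers one at a time. Exactly $\binom rk$ strings therefore contain $k$ incorrect answers.

*Sampling the answers.* Following [3], draw in advance, independently for each $r$, a number $K_r\sim\operatorname{Bin}(r,q)$ and a uniformly random ordering of $\{0,1\}^r$. To simulate round $r$, test all its halfspaces without noise. Then give $\mathcal A$ the first string in the ordering that has exactly $K_r$ incorrect answers. Its error pattern is uniform among those with $K_r$ errors, so it has exactly the distribution of the noisy answers.

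Let $J_r$ be the position of this string. Given the earlier rounds and $K_r=k$, its mean is $(2^r+1)/(\binom rk+1)\le2^r/\binom rk$.

The quantity $\mathbb E\log\binom r{K_r}$ is the entropy of the error pattern given $K_r$. The pattern has entropy $(1-I)r$, and $K_r$ takes $r+1$ values, so this quantity is at least $(1-I)r-\log(r+1)$. By Jensen's inequality,
$$\mathbb E[\log J_r\mid\text{earlier rounds}]\le Ir+\log(r+1).\tag{6}$$

*Weighting the leaves.* With all random choices fixed, the simulation is a linear decision tree. A sequence $(J_1,\dots,J_m)$ determines the answers given to $\mathcal A$, and hence the halfspaces of these $m$ rounds. The sequences on which the simulation halts form a prefix-free set. Give each of them the weight
$$\prod_{r=1}^m\frac1{(r+1)J_r}.$$
Since $\sum_{J=1}^{2^r}1/J\le r+1$, these weights sum to at most 1.

A sequence of length $m$ involves fewer than $2^{m+1}$ halfspaces. By Fact 1, it corresponds to at most $2^{d(m+2)}$ reachable leaves. Share its weight equally among them. The leaf reached by $x$ then satisfies
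$$\ell\le\sum_{r=1}^m\log\big((r+1)J_r\big)+d(m+2),\qquad T<2^{m+1}.$$
Our noiseless algorithm finds this leaf by Theorem 1(a), and returns the output of $\mathcal A$ there.

*Cost.* Let $\tau$ be the simulated cost of $\mathcal A$, without padding, so that $\mathbb E\tau=C(x)$. Then $m\le\sqrt{2\tau}+1$ and $\sum_{r\le m}r\le\tau+m$. Whether round $r$ takes place depends only on the earlier rounds. So (6) and (5) give
$$\mathbb E\ell\le\mathbb E\left[I(\tau+m)+2m\log(m+1)+d(m+2)\right]\le I\cdot C(x)+O(\Delta(C(x))).$$
Since $J_r\le2^r$, we always have $\sqrt\ell=O(m+d)$. Hence $\sigma=O(d^2(m+d^2))=O(\Delta(\tau))$. A second use of (5) bounds the expected cost $\mathbb E[\ell+O(\sigma)]$ as claimed. ◀

**Proof of Corollary 3.** Take a noiseless algorithm with error $Q$ and cost at most $R+1$. With probability $\varepsilon=1/(R+1)$, run it three times and return a majority value, if there is one. Otherwise run it once. Since $3Q^2-2Q^3\le\frac79Q$, the error is now at most $Q-\frac29\varepsilon Q$, and the cost is at most $R+3$. Theorem 2(a), with tolerance $\frac29\varepsilon Q$, gives the upper bound on $\tilde R=\tilde R_Q(F)$.

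For the lower bound, we may assume $\tilde R\le R/I$. Theorem 2(b) then gives
$$R\le I(\tilde R+1)+O(\Delta(\tilde R+1))\le I\tilde R+O(\Delta(R)).\qquad◀$$

### 5.2 The Additive Term

**Proof of Proposition 4.** Consider a noisy algorithm with error $Q$ and worst-case expected cost $C$. Let $x_i=s_i2^{y_i}$, where the signs $s_i$ are uniform, the $y_i$ are uniform in $[0,K]$, and all are independent.

Fix the algorithm's coins. Its first $D=\lfloor2C\rfloor$ comparisons come from a set of fewer than $2^D$ affine functions $a_0+\sum_ia_ix_i$. Call $y$ *separating* if, in each nonzero one of these functions, one term exceeds in absolute value the sum of the absolute values of the others. For a given function, this can fail only if two nonzero terms are within a factor $d+1$. So the probability that $y$ is not separating tends to 0 as $K\to\infty$, uniformly in the coins.

For separating $y$, each of these comparisons is either a noisy reading of one sign, or independent of the signs. Condition on the coins, on such a $y$, and on a halting transcript of length at most $D$. The signs remain independent. Let $\Gamma=p/q$. If $s_i$ was read $n_i$ times, each of its two values has conditional probability at least $\Gamma^{-n_i}/2$. By convexity, the output is correct with conditional probability at most
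$$\exp\Big(-\tfrac12\sum_i\Gamma^{-n_i}\Big)\le e^{-u},\qquad\text{where } u=\tfrac d2\,\Gamma^{-2C/d}.$$

By Markov's inequality, the algorithm halts within $D$ comparisons with probability at least $1/2$. Letting $K\to\infty$ gives $1-e^{-u}\le2Q$. For $Q\le1/3$ this implies $u\le6Q$, which rearranges to the stated bound. ◀

## 6 Conclusion

For every function of $d$ real inputs whose complexity is well above $d^4\log^2 2d+d\log\frac1Q$, noise multiplies the number of linear comparisons by $1/I$, up to lower-order terms. Both directions of this statement, and the result-sensitive bound, rest on Theorem 8, which replaces a linear decision tree by a short sequence of predecessor queries.

We do not claim that the lower-order terms are optimal, apart from the dependence on $Q$. The additive term in the dimension is $\tilde O(d^4)$ in our upper bound and $\Omega(d\log d)$ in our lower bound. Our constructions also use unrestricted computation between comparisons. It remains open whether they can be made efficient when the tree is given only as a program.

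## A Appendix: Applications

### A.1 Point Location

In this subsection, constants may depend on $d$. We use the cutting lemma; see Chazelle [7].

▶ **Fact 2.** *Given $m$ hyperplanes and $1<r<m$, the space $\mathbb R^d$ can be covered by $O(r^d)$ closed, full-dimensional, possibly unbounded simplices, such that the interior of each meets at most $m/r$ of the hyperplanes. Each simplex is an intersection of $O(1)$ halfspaces.*

**Proof of Corollary 5.** Let $r=\lceil2^{\sqrt{\log n}}\rceil$. While more than $r$ hyperplanes remain, apply Fact 2 to them and test all the halfspaces that bound the simplices. Choose the first simplex containing $x$, and keep only the hyperplanes that meet its interior. Since $x$ lies on no input hyperplane, its side of each discarded one is known. Finally, test the remaining hyperplanes directly.

There are at most $\log n/\log r\le\sqrt{\log n}$ iterations. Hence there are at most $n^d2^{O(\sqrt{\log n})}$ sequences of chosen simplices. Each sequence determines the $2^{O(\sqrt{\log n})}$ halfspaces that are tested along it. By Fact 1, the tree has at most $n^d2^{O(\sqrt{\log n})}$ reachable leaves.

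Give these leaves equal weights. Then $\ell\le d\log n+O(\sqrt{\log n})$ and $\sigma=O(\sqrt{\log n})$, so Theorem 1 gives both upper bounds.

In general position there are $N=\Theta(n^d)$ cells. Choose one point in each, and draw the input uniformly from these points. Given the coins, the entropy of a noiseless transcript is at most its expected length. Fano's inequality therefore gives $R_Q\ge(1-Q)\log N-1$. Theorem 2(b) transfers this lower bound to the noisy model, with the factor $1/I$, up to lower-order terms. ◀

### A.2 Other Comparison Oracles

**Proof of Corollary 6.** (a) The only new nontrivial halfspaces in our constructions, apart from complements, are the key comparisons in Lemma 7. If every test compares two unknowns, or an unknown with a listed value, then every key is an unknown or a listed value. A key comparison is then again of the permitted kind, or has a known answer. A noisy comparison with a known answer can be simulated by a coin.

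(b) Map $x$ to the vector of its nonconstant monomials of degree at most $g$. Polynomial inequalities of degree at most $g$ in $x$ are exactly the halfspaces for this vector, which has $\binom{d+g}{g}-1$ coordinates. Our guarantees hold input by input, so they hold on the image of this map. ◀
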